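\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{Tracking without preview for systems with persistent memory: a characterization by passivity}
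\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} The optimal control of the quadratic tracking problem for a Volterra integrodifferential equation depends on the future of the reference signal. We ask when controllers which see only its past can stay within a constant factor of the optimal cost, with the same factor for every signal and every weight of the control. We give a necessary and sufficient condition, valid for every bounded, causal, time invariant linear system with finitely many inputs and outputs. On a \emph{finite time horizon}, such controllers exist if and only if invertible complex convolution operators reduce the input-output map to a \emph{diagonal matrix of powers of passive systems}. The condition is necessary even if nonlinear and time varying controllers are allowed. For systems whose transfer function is bounded on a right half plane, we also characterize the case in which the factor is independent of the horizon. The same method characterizes the $K$-closed couples of $H^2$ spaces with log-integrable matrix weights.

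\medskip

{\bf key words:} Systems with persistent memory, tracking problem, cheap control, competitive ratio, passivity, weighted Hardy spaces

\section{Introduction}

Consider the following system with persistent memory in $\R^d$:
\begin{subequations}
\begin{equation}\label{eq:system}
w'(t)=Aw(t)+\int_0^t N(t-s)w(s)\dd s+Bu(t)\,,\qquad w(0)=0\,.
\end{equation}
The matrix kernel $N$ is continuous, the control $u$ has $m$ components and the output $Cw$ has $p$ components. Let $\Lambda$ be the map $u\mapsto Cw$. Given a horizon $T$, a weight $\eps>0$ and a square integrable reference signal $y$, the cost and its optimal value are
\begin{equation}\label{eq:cost}
J_\eps(y;u)=\int_0^T\left[\,\|(\Lambda u)(t)-y(t)\|^2+\eps^2\|u(t)\|^2\,\right]\dd t\,,\qquad
W_\eps(y)=\min_u J_\eps(y;u)\,.
\end{equation}
\end{subequations}
A known nonzero initial condition can be absorbed in $y$.

The optimal control was synthesized by Pandolfi~\cite{P24}. Its value at time $t$ is a feedback of the state, given by a Riccati equation, plus a term computed from the restriction of $y$ to $[t,T]$. This second term is not available when the signal is revealed on line. We want to know for which systems its loss matters.

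A \emph{causal tracker} is a map $y\mapsto u=\mathcal{Q}(y)$ such that, for every $\tau$, the restriction of $u$ to $(0,\tau)$ depends only on the restriction of $y$ to $(0,\tau)$. It need not be linear, continuous or time invariant, and it may depend on $\eps$ and $T$. The \emph{competitive ratio} $\rho(\eps,T)$ is the infimum of the numbers $\rho$ for which some causal tracker satisfies
\[
J_\eps(y;\mathcal{Q}(y))\le\rho\, W_\eps(y)\qquad\mbox{for every $y$}\,.
\]
The tracker $u=0$ shows that $\rho(\eps,T)\le1+\|\Lambda\|^2/\eps^2$. So the question concerns small weights, which are the ones needed for accurate tracking. We call the system \emph{competitive on $[0,T]$} if
\[
\sup_{\eps>0}\rho(\eps,T)<+\infty\,.
\]

Our main result, Theorem~\ref{th:finite}, is that a system is competitive on $[0,T]$ if and only if, for some integer $n\ge1$,
\begin{equation}\label{eq:normal}
\Lambda=\Gamma_1\diag(V_1^n,\dots,V_r^n)\,\Gamma_2\,,\qquad r=\min\{p,m\}\,.
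\end{equation}
Here the diagonal matrix is $p\times m$. All the factors are bounded, causal, time invariant operators on complex valued signals, $\Gamma_1$ and $\Gamma_2$ are boundedly invertible, and each scalar system $V_j$ is \emph{passive}:
\[
\re\int_0^T (V_ju)(t)\,\overline{u(t)}\dd t\ge0\qquad\mbox{for every $u$}\,.
\]
In particular, $V_j=0$ is allowed. The theorem holds for every bounded, causal, time invariant linear map $\Lambda$ with $m$ and $p$ finite. Hence it also covers singular kernels, delays and well posed distributed systems with finitely many actuators and sensors.

\subsection{Plan of the paper and comments on the literature}

In Sect.~\ref{sec:repr} we introduce the algebra of convolution operators and we construct trackers for the systems~\eqref{eq:normal}. In Sect.~\ref{sec:DI} we express $\rho(\eps,T)$ through the Riccati operator of~\cite{P24}, and we show that any causal tracker can be replaced by a convolution operator, with a loss which depends only on its ratio. The normal form is derived in Sect.~\ref{sec:normal}, both for a fixed horizon and uniformly in the horizon. Sect.~\ref{sec:kernels} applies it to~\eqref{eq:system}. Analytic kernels are always competitive, while there are smooth kernels, and Lipschitz kernels comparable to $t$, which fail on every horizon. Sect.~\ref{sec:Hardy} treats Hardy spaces with matrix weights.

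Riccati equations for systems with memory were obtained in~\cite{P18,AB,P24}. The last paper points to recursive methods, such as those in~\cite{FP,Mak}, for signals which are not known in advance. Since~\eqref{eq:cost} is the Tikhonov functional of the equation $\Lambda u=y$, our question is also one of causal regularization. In that theory (see~\cite{FP,Lamm}) particular algorithms are studied under assumptions of positivity or of finite order smoothing. The normal form identifies all the systems for which \emph{some} causal algorithm minimizes the Tikhonov functional up to a fixed factor. For the limit $\eps\to0$ in memoryless systems see~\cite{KS}.

Competitive ratios of finite dimensional systems with fixed weights are studied in~\cite{GH} and computed in~\cite{SLH} by reduction to a Nehari problem. Theorem~\ref{th:value} is a finite horizon formula of this kind, and its ingredients are known. The same quantity appears in robust stabilization (see~\cite{GM}, and~\cite{Fei} for the use of Arveson's distance formula), and future and past costs are compared in~\cite{OS}. Averaging of time varying controllers is classical on the half line~\cite{SD}. On a finite interval it needs the additional constructions of Theorem~\ref{th:invariant}.

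The closest antecedent of the normal form belongs to interpolation theory. For scalar weights, a couple of weighted Hardy spaces is $K$-closed exactly when the logarithm of the ratio of the weights is in BMO. This criterion goes back to Cwikel, McCarthy and Wolff~\cite{CMW} and to Kisliakov and Xu; see~\cite{Kis}, and~\cite{Rut} for its extension to lattices. Once the two problems are identified, the scalar case of Theorem~\ref{th:uniform} is essentially that criterion. Analytic partitions of unity, which we use in Sect.~\ref{sec:ideal}, are due to Bourgain~\cite{Bou} and are a main tool in~\cite{Kis}. On a finite interval there is no weight to start from, since the transfer function is determined only modulo $e^{-Ts}$, and we build the partition from the trackers themselves. To our knowledge, the finite horizon characterization is new even for scalar systems, and the matrix characterizations are new both on an interval and on the half line.

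\section{Representation of the system and of the trackers}\label{sec:repr}

From now on signals are complex valued (see Remark~\ref{rem:real}). We put $\Pi_\sigma=\{\re s>\sigma\}$ and $H^\infty=H^\infty(\Pi_0)$. The letter $c$ denotes positive constants which may change from line to line. We write $a\asymp b$ when $c^{-1}a\le b\le ca$.

Let $T<+\infty$. We denote by $\cA_T$ the algebra of the bounded operators on $L^2(0,T)$ which commute with the right translations, and we call its elements \emph{convolution operators}. They are causal. The map $\Lambda$ of~\eqref{eq:system} belongs to $\cA_T^{p\times m}$, since it is the convolution with
\[
K(t)=CZ(t)B\,,\qquad Z'=AZ+N*Z\,,\quad Z(0)=I\,.
\]

Let $\sigma\ge0$ and $f\in H^\infty(\Pi_\sigma)$. The operator $[f]\in\cA_T$ extends $u$ by zero, multiplies its Laplace transform by $f$, and restricts the inverse transform to $(0,T)$. We call $f$ a \emph{symbol} of $[f]$. The map $f\mapsto[f]$ is a homomorphism, it is not affected by restricting $f$ to a smaller half plane, and $\|[f]\|\le e^{\sigma T}\|f\|_\infty$. By Plancherel's theorem, bounded pointwise convergence of symbols implies strong convergence of the operators.

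We use Sarason's theorem~\cite{Sar}: \emph{every $a\in\cA_T$ has a symbol $f\in H^\infty$ with $\|f\|_\infty=\|a\|$, and $\cA_T$ is isomorphic to $H^\infty/e^{-Ts}H^\infty$.} In particular, $\cA_T$ is commutative. If $f,g\in H^\infty(\Pi_\sigma)$ and $[f]=[g]$, then $f-g$ is divisible by the inner function $e^{-T(s-\sigma)}$, and so
\begin{equation}\label{eq:symbols}
|f(s)-g(s)|\le\|f-g\|_\infty\, e^{-T(\re s-\sigma)}\,,\qquad s\in\Pi_\sigma\,.
\end{equation}

The following conventions allow us to treat the half line at the same time. We put $\cA_\infty=H^\infty$, and $[f]=f$ when $T=\infty$. A \emph{system} is a matrix with entries in $\cK_T$, where $\cK_T=\cA_T$ if $T<+\infty$ and $\cK_\infty$ is the field of the meromorphic functions on $\Pi_0$. An element of $\cK_\infty$ is \emph{passive} if it is holomorphic with nonnegative real part. Two systems are \emph{equivalent} if one is obtained from the other by left and right multiplication by invertible matrices over $\cA_T$.

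Fix $\eps$ and put
\[
L=\Lambda/\eps\,,\qquad \sU=\begin{bmatrix}I\\ L\end{bmatrix}\,,\qquad \sD=\begin{bmatrix}-L&I\end{bmatrix}\,.
\]
For $T<+\infty$, let $\cH=L^2(0,T;\C^m\times\C^p)$ and let $\cM\subset\cH$ be the graph of $L$. It is the image of $\sU$ and the kernel of $\sD$. Then
\begin{equation}\label{eq:costdist}
J_\eps(y;u)=\|(0,y)-\eps\,\sU u\|^2\,,\qquad W_\eps(y)=\dist((0,y),\cM)^2\,.
\end{equation}
A bounded operator $e$ is a projection onto $\cM$ if and only if
\begin{equation}\label{eq:proj}
\sD e=0\,,\qquad e\,\sU=\sU\,.
\end{equation}
Call $\eps Q$ the upper right block of $e$. Then~\eqref{eq:proj} is equivalent to $e=\sU\begin{bmatrix}I-Q\Lambda&\eps Q\end{bmatrix}$, that is, to $I-e=\cT_\eps(\Lambda,Q)$, where
\begin{equation}\label{eq:T}
\cT_\eps(\Lambda,Q)=\begin{bmatrix}Q\Lambda&-\eps Q\\ -\eps^{-1}(I-\Lambda Q)\Lambda&I-\Lambda Q\end{bmatrix}
=\begin{bmatrix}-\eps Q\\ I-\Lambda Q\end{bmatrix}\sD\,.
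\end{equation}
This operator vanishes on $\cM$. Hence, by~\eqref{eq:costdist},
\begin{equation}\label{eq:Qratio}
J_\eps(y;Qy)=\|\cT_\eps(\Lambda,Q)(0,y)\|^2\le\|\cT_\eps(\Lambda,Q)\|^2\,W_\eps(y)\,.
\end{equation}

Let $0<T\le\infty$. We say that $\Lambda\in\cK_T^{p\times m}$ has \emph{property {\rm(U)}} if there is a number $M$ such that
\begin{quote}
for every $\eps>0$ there exists $Q\in\cA_T^{m\times p}$ for which $\cT_\eps(\Lambda,Q)$ has entries in $\cA_T$ and norm at most $M$.
\end{quote}

\begin{Lemma}\label{le:perm}
Property {\rm(U)} is preserved by equivalence. A block diagonal system has property {\rm(U)} if and only if each block has it.
\end{Lemma}
\begin{proof}
The first statement follows from
\[
\cT_\eps(\Gamma_1\Lambda\Gamma_2,\Gamma_2^{-1}Q\Gamma_1^{-1})=\diag(\Gamma_2^{-1},\Gamma_1)\,\cT_\eps(\Lambda,Q)\,\diag(\Gamma_2,\Gamma_1^{-1})\,.
\]
Let $\Lambda=\diag(\Lambda_1,\Lambda_2)$. If the blocks have property (U), use a block diagonal $Q$. Conversely, for any $Q$ the matrix $\cT_\eps(\Lambda_i,Q_{ii})$ is a submatrix of $\cT_\eps(\Lambda,Q)$.
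\end{proof}

\begin{Lemma}\label{le:passive}
If $V$ is passive then $V^n$ has property {\rm(U)} with $M^2=2\cdot16^{n-1}$. Hence every system~\eqref{eq:normal} has property {\rm(U)}.
\end{Lemma}
\begin{proof}
Write $(1+\zeta)^{2n-1}=a(\zeta)+\zeta^nb(\zeta)$, where $a$ and $b$ are polynomials of degree $n-1$. The coefficients of each are positive and have sum $4^{n-1}$, so $|a|^2$ and $|b|^2$ are at most $16^{n-1}(1+|\zeta|^2)^{n-1}$. If $\re\zeta\ge0$ then $|1+\zeta|^2\ge1+|\zeta|^2$. Therefore the matrix
\[
\Phi(\zeta)=(1+\zeta)^{1-2n}\begin{bmatrix}-b(\zeta)\\ a(\zeta)\end{bmatrix}\begin{bmatrix}-\zeta^n&1\end{bmatrix}
\]
satisfies $\|\Phi(\zeta)\|^2\le2\cdot16^{n-1}$ in the closed right half plane. Put $X=\eps^{-1/n}V$ and
\[
Q=\eps^{-1}b(X)(I+X)^{1-2n}\,.
\]
Then $\cT_\eps(V^n,Q)=\Phi(X)$. This settles the case $T=\infty$. If $T<+\infty$, the operator $X$ is accretive. The bound then passes to $\Phi(X)$ by von Neumann's inequality for the Cayley transform of $X$, which holds for matrix valued functions by the unitary dilation theorem~\cite{SzNF}.

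Zero rows or columns do not affect property (U), so the last statement follows from Lemma~\ref{le:perm}.
\end{proof}

\section{A reversed dissipation inequality and its consequences}\label{sec:DI}

In this section $T<+\infty$, $\eps>0$ and $\Lambda\in\cA_T^{p\times m}$ are fixed. The optimal cost to go at time $\tau$, after the control $u$ has been applied, is
\[
F_\tau(u)=\min\left\{\int_\tau^T\left[\|\Lambda u_1\|^2+\eps^2\|u_1\|^2\right]\dd t\,:\ u_1=u\ \mbox{on}\ (0,\tau)\right\}\,.
\]
For the system~\eqref{eq:system} this is $\langle\Xi,\mathcal{P}(\tau)\Xi\rangle$, where $\Xi=(w(\tau),w(\tau-\cdot))$ is the state with finite memory and $\mathcal{P}$ is the Riccati operator of~\cite[Sect.~4]{P24}, with input matrix $B/\eps$. The dissipation inequality bounds this quantity by costs paid after $\tau$. We need a bound by the cost paid \emph{before} $\tau$:
\begin{equation}\label{eq:reversed}
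F_\tau(u)\le\kappa\int_0^\tau\left[\|\Lambda u\|^2+\eps^2\|u\|^2\right]\dd t\qquad\mbox{for all $u$ and all $\tau\in[0,T)$}\,.
\end{equation}

We recall the symmetry of the angle between two subspaces.

\begin{Lemma}\label{le:angle}
Let $\mathcal{X}$, $\mathcal{Y}$ be closed subspaces of a Hilbert space and let $\gamma\ge1$. If $\dist(x,\mathcal{X}\cap\mathcal{Y})\le\gamma\dist(x,\mathcal{Y})$ for all $x\in\mathcal{X}$, then the same holds with $\mathcal{X}$ and $\mathcal{Y}$ exchanged.
\end{Lemma}
\begin{proof}
Both statements say that $|\langle x,y\rangle|\le(1-\gamma^{-2})^{1/2}\|x\|\,\|y\|$ whenever $x\in\mathcal{X}$ and $y\in\mathcal{Y}$ are orthogonal to $\mathcal{X}\cap\mathcal{Y}$.
\end{proof}

\begin{Theorem}\label{th:value}
Let $\kappa$ be the least constant in~\eqref{eq:reversed}. Then $\rho(\eps,T)=1+\kappa$, and a linear causal tracker attains this value. Moreover, there is a causal projection $E$ onto $\cM$ such that $\|E\|^2$ and $\|I-E\|^2$ are at most $\rho(\eps,T)$.
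\end{Theorem}
\begin{proof}
Let $\cH_\tau$ consist of the elements of $\cH$ which vanish on $(0,\tau)$, and let $\cM_\tau=\cM\cap\cH_\tau$. Let $g=(\eps u,\Lambda u)$. The integral in~\eqref{eq:reversed} is $\dist(g,\cH_\tau)^2$, and adding $F_\tau(u)$ to it gives $\dist(g,\cM_\tau)^2$. By Lemma~\ref{le:angle}, inequality~\eqref{eq:reversed} is equivalent to
\begin{equation}\label{eq:gamma}
\dist(f,\cM_\tau)^2\le(1+\kappa)\dist(f,\cM)^2\qquad\mbox{for all $\tau$ and all $f\in\cH_\tau$}\,.
\end{equation}

\emph{We prove $1+\kappa\le\rho(\eps,T)$.} Let the causal tracker $\mathcal{Q}$ have ratio $\rho$. Since $W_\eps(0)=0$, we have $\mathcal{Q}(0)=0$. Let $f\in\cH_\tau$ and $y=\sD f$. Then $f-(0,y)\in\cM_\tau$. The signal $y$ vanishes on $(0,\tau)$, and hence so does $\mathcal{Q}(y)$. By~\eqref{eq:costdist},
\[
\dist(f,\cM_\tau)^2\le J_\eps(y;\mathcal{Q}(y))\le\rho\,W_\eps(y)=\rho\dist(f,\cM)^2\,.
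\]

\emph{We prove the opposite inequality.} We use Arveson's formula~\cite{Arv}: if $\{\cN_\tau\}$ is a chain of closed subspaces, the distance of an operator $Y_0$ from the operators which leave every $\cN_\tau$ invariant is attained and equals $\sup_\tau\|P_{\cN_\tau}^\perp Y_0P_{\cN_\tau}\|$.

Let $P$ and $P_\tau$ be the orthogonal projections onto $\cM$ and $\cM_\tau$. We choose
\[
\cN_\tau=\cM_\tau\oplus\overline{P^\perp\cH_\tau}\,,\qquad E_0=\sU\begin{bmatrix}I&0\end{bmatrix}\,,\qquad Y_0=E_0-P=PY_0P^\perp\,.
\]
If $f\in\cH_\tau$ then $E_0f\in\cM_\tau$, so that $P_{\cN_\tau}^\perp Y_0P^\perp f=-(P-P_\tau)f$. By~\eqref{eq:gamma}, the squared norm of this vector is at most $\kappa\|P^\perp f\|^2$. So there is an operator $Y$ which leaves the chain invariant and satisfies $\|Y_0-Y\|^2\le\kappa$. Both properties are retained if we replace $Y$ with $PYP^\perp$, and then $Y\cH_\tau\subset\cM_\tau$. Hence
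\[
E=E_0-Y=P+P(Y_0-Y)P^\perp
\]
is a causal projection onto $\cM$. It satisfies $\|E\|^2\le1+\kappa$ and $\|(I-E)f\|^2\le(1+\kappa)\|P^\perp f\|^2$. The tracker defined by $\eps\,\sU u=E(0,y)$ has ratio at most $1+\kappa$.
\end{proof}

\begin{Remark}\label{rem:real}
If $\Lambda$ is real, the ratio is the same for real and for complex signals. Indeed, it is sufficient to test~\eqref{eq:gamma} on real functions, and for real $y$ the cost does not increase when $u$ is replaced by its real part.
\end{Remark}

\subsection{Reduction to time invariant trackers}

The projection $E$ is in general time varying. We cannot average its translates directly, because they act on different intervals.

\begin{Theorem}\label{th:invariant}
There exists $Q\in\cA_T^{m\times p}$ such that $\|\cT_\eps(\Lambda,Q)\|\le10^3\rho(\eps,T)^{7/2}$.
\end{Theorem}
\begin{proof}
Put $\gamma=\rho(\eps,T)^{1/2}$ and $\delta=T/2$. For a bounded operator $Y$ on $L^2(\R)$ or on $L^2(0,T)$, we write $Y\equiv0$ if, for every $t$, it transforms the functions which vanish before $t$ into functions which vanish before $t+\delta$. This property is preserved by left and right multiplication by causal operators. On $L^2(0,T)$, the product of two such operators is zero.

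\paragraph{Step 1: a convolution operator which solves~\eqref{eq:proj} up to the delay $\delta$.}
By choosing a symbol in $H^\infty$, we extend $L$, and so $\sU$ and $\sD$, to causal translation invariant operators on $L^2(\R)$. Let $\chi_k$ be the multiplication by the characteristic function of $[k\delta,(k+1)\delta)$. Let $E_k$ be the translate of $E$ to the interval $(k\delta,(k+2)\delta)$, extended by zero. The operator
\[
X=\sum_{k\in\Z}E_k\chi_k
\]
is causal and commutes with the translation by $\delta$. Separating even and odd $k$ we see that $\|X\|\le2\gamma$.

The function $\sD E_k\chi_kf$ vanishes before $(k+2)\delta$. If $f$ vanishes before $t$, only the indices with $(k+1)\delta>t$ contribute to $Xf$. Hence $\sD X\equiv0$. It follows that $X\sU\equiv\sU Y$, where $Y=\begin{bmatrix}I&0\end{bmatrix}X\sU$.

Causality and $E\sU=\sU$ give $\chi_kX\sU\chi_k=\chi_kE_k\sU\chi_k=\chi_k\sU\chi_k$, so that $\chi_k(I-Y)\chi_k=0$. Thus $I-Y$ transforms functions which vanish before $k\delta$ into functions which vanish before $(k+1)\delta$. Therefore $(I-Y)^2\equiv0$ and
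\[
(I-X)^2\sU\equiv\sU(I-Y)^2\equiv0\,.
\]
So $X_1=2X-X^2$ satisfies $\sD X_1\equiv0$ and $X_1\sU\equiv\sU$. The same relations hold for the translates of $X_1$ and for their average over one period, which commutes with every translation. We compress this average to $(0,T)$. Compression is multiplicative on causal operators, so we obtain a matrix $e_0$ over $\cA_T$ such that
\begin{equation}\label{eq:e0}
\sD e_0\equiv0\,,\qquad e_0\sU\equiv\sU\,,\qquad\|e_0\|\le8\gamma^2\,.
\end{equation}

\paragraph{Step 2: correction on the second half of the interval.}
Let $q$ be the upper right block of $e_0$. The matrix $e_1=\sU\begin{bmatrix}I-qL&q\end{bmatrix}$ is a projection onto $\cM$, and~\eqref{eq:e0} gives $\Delta=e_1-e_0\equiv0$. We have no bound for $\Delta$, but we can bound two of its parts. Use $e_1E=E$, $Ee_1=e_1$ and the fact that a product of causal operators vanishes if it contains $\Delta$ twice. We find
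\[
\Delta e_1=(I-e_0)Ee_0\,,\qquad (I-e_1)\Delta=-(I-e_0)(I-E)e_0\,.
\]
Both operators have norm at most $72\gamma^5$. Now
\[
e=e_1-e_1\Delta(I-e_1)=e_0+(I-e_1)\Delta+e_0\Delta e_1\,.
\]
The first expression shows that $e$ is a matrix over $\cA_T$ which satisfies~\eqref{eq:proj}. The second gives $\|e\|\le656\gamma^7$. Since $I-e$ has the form~\eqref{eq:T}, the theorem follows.
\end{proof}

\section{The normal form of the competitive systems}\label{sec:normal}

We can now state the main results.

\begin{Theorem}\label{th:finite}
Let $T<+\infty$ and $\Lambda\in\cA_T^{p\times m}$. The following are equivalent:
\begin{enumerate}
\item $\Lambda$ is competitive on $[0,T]$;
\item inequality~\eqref{eq:reversed} holds with a constant $\kappa$ independent of $\eps$;
\item $\Lambda$ has property {\rm(U)}, so that convolution trackers achieve a ratio bounded in $\eps$;
\item $\Lambda$ has the form~\eqref{eq:normal}, with $\Gamma_1$, $\Gamma_2$ invertible over $\cA_T$ and $V_j\in\cA_T$ passive.
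\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{th:uniform}
Let the $p\times m$ matrix $G$ be holomorphic and bounded on a half plane $\Pi_{\sigma_0}$, $\sigma_0\ge0$, and let $\Lambda=[G]$ on every finite horizon. Then $\sup_{\eps,T}\rho(\eps,T)<+\infty$ if and only if, for some $n\geq 1$,
\[
G=\Gamma_1\diag(v_1^n,\dots,v_r^n)\,\Gamma_2\,,
\]
where $\Gamma_1$, $\Gamma_2$ are invertible over $H^\infty$ and the $v_j$ are holomorphic on $\Pi_0$ with $\re v_j\ge0$.
\end{Theorem}

Theorem~\ref{th:uniform} applies to~\eqref{eq:system} when $N$ grows at most exponentially, with $G(s)=C(sI-A-\hat N(s))^{-1}B$.

The proofs follow the construction of a Smith form. We extract a common factor from the entries of $\Lambda$, we produce an invertible entry in the remaining matrix, and we eliminate its row and column. The first operation is the main difficulty, since finitely generated ideals need not be principal in these algebras.

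\subsection{The common factor of the entries}\label{sec:ideal}

\begin{Theorem}\label{th:ideal}
Let $0<T\le\infty$ and let $k_1,\dots,k_\mu\in\cK_T$ be not all zero. Assume that there is a number $M$ with this property: for every $\eps>0$ there are $a,b_1,\dots,b_\mu\in\cA_T$ such that $ak_\nu\in\cA_T$ and
\begin{equation}\label{eq:bezout}
a+\sum_\nu b_\nu k_\nu=1\,,\qquad\|a\|\le M\,,\qquad\|ak_\nu\|\le M\eps\,,\qquad\|b_\nu\|\le M/\eps\,.
\end{equation}
Then there are $k\in\cK_T$ and $F_1,\dots,F_\mu\in\cA_T$ such that:
\begin{enumerate}
\item $k_\nu=kF_\nu$, and the $F_\nu$ generate the unit ideal of $\cA_T$;
\item for every sufficiently large $n$ we have $k=\Gamma[v]^n$, where $\Gamma$ is invertible in $\cA_T$ and $v$ is holomorphic on $\Pi_0$ with $\re v>0$. If $T<+\infty$ then $v$ is bounded.
\end{enumerate}
In particular, $[v]$ is passive.
\end{Theorem}

The idea is that, at each point $s$, a symbol of $a$ switches from almost $1$ to almost $0$ as $\eps$ decreases. We construct a holomorphic function which stays at bounded distance from the logarithm of the switching value. Its imaginary part is then bounded, and this is the source of passivity.

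\begin{proof}
If $T<+\infty$, we enlarge $M$ and we choose $a=1$, $b_\nu=0$ for every $\eps\ge1$. Put
\[
M_0=M+1\,,\quad M_1=M_0^2+\mu M^2\,,\quad\eta=\frac1{16M_0}\,,\quad R=\frac{2M_1}{\eta^2}\,,\quad\sigma=\frac{3\log R}{T}\,.
\]
So $\sigma=0$ when $T=\infty$.

\paragraph{Step 1: the switching index.}
For $j\in\Z$ we use~\eqref{eq:bezout} with $\eps=R^{-j}$. Let $\alpha_j$, $z_{j\nu}$ and $q_{j\nu}$ be symbols in $H^\infty$ of $a$, $ak_\nu$ and $b_\nu$ with
\[
|\alpha_j|\le M\,,\qquad|z_{j\nu}|\le MR^{-j}\,,\qquad|q_{j\nu}|\le MR^{j}\,.
\]
We take $\alpha_j=1$ if $T<+\infty$ and $j\le0$. Put $\beta_j=1-\alpha_j$. By~\eqref{eq:bezout}, $[\alpha_i\beta_j]=[\sum_\nu z_{i\nu}q_{j\nu}]$. For $i>j$, inequality~\eqref{eq:symbols} gives
\[
|\alpha_i(s)\beta_j(s)|\le M_1\left(R^{j-i}+e^{-T\re s}\right)\,,
\]
where the exponential is absent if $T=\infty$. Hence on $\Pi_\sigma$ we have
\begin{equation}\label{eq:sep}
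|\alpha_i\beta_j|\le\eta^2\quad\mbox{if $i>j$}\,,\qquad|\alpha_i\beta_j|\le\eta^2R^{-2}\quad\mbox{if $i\ge j+3$}\,.
\end{equation}
For $s\in\Pi_\sigma$ define
\[
\ell(s)=\inf\{j\,:\ |\beta_j(s)|>\eta\}\in\Z\cup\{\pm\infty\}\,.
\]
The definition and~\eqref{eq:sep} give
\begin{equation}\label{eq:switch}
|\beta_i(s)|\le\eta\quad\mbox{if $i<\ell(s)$}\,,\qquad|\alpha_i(s)|\le\eta\quad\mbox{if $i>\ell(s)$}\,.
\end{equation}

We prove that $\ell$ is finite and locally bounded. If an integer $i$ lies strictly between $\ell(s)$ and $\ell(s')$, then $|\alpha_i(s)-\alpha_i(s')|\ge1-2\eta$. The functions $\alpha_i$ are uniformly bounded, hence locally equicontinuous, so this cannot happen for $s'$ near $s$. Since $\Pi_\sigma$ is connected, it remains to exclude that $\ell$ is identically $+\infty$ or identically $-\infty$.

In the first case $|\alpha_j|\ge1/2$ on $\Pi_\sigma$ for every $j$. Then $k_\nu=[z_{j\nu}/\alpha_j]$, which tends to zero as $j\to+\infty$. So all the $k_\nu$ vanish, contrary to the assumption. As to the second case, if $T<+\infty$ then $\ell\ge1$. If $T=\infty$ then $\beta_j(s)=\sum_\nu q_{j\nu}(s)k_\nu(s)$ tends to zero as $j\to-\infty$ at every point which is not a pole of the $k_\nu$, and there $\ell(s)>-\infty$.

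\paragraph{Step 2: a holomorphic partition of unity.}
We construct holomorphic functions $\psi_j$ on $\Pi_\sigma$ such that
\begin{equation}\label{eq:partition}
|\psi_j(s)|\le cR^{-2|j-\ell(s)|}\,,\qquad\sum_{j\in\Z}\phi_j=1\,,\quad\mbox{where}\quad\phi_j=\alpha_{j-1}\beta_j\psi_j\,.
\end{equation}
For a positive integer $J$ put
\[
\omega_j=\prod_{-J\le i<j}\alpha_i\ \prod_{j\le i\le J}\beta_i\,,\qquad\Omega_J=\sum_{j=-J}^{J+1}\omega_j\,.
\]
For $-J<j\le J$, let $\omega_j'$ be the product $\omega_j$ with the two factors $\alpha_{j-1}$ and $\beta_j$ omitted.

Fix a point $s$, write $\ell=\ell(s)$ and let $J>|\ell|$. By~\eqref{eq:switch}, the number
\[
\varpi=\prod_{-J\le i<\ell}\alpha_i\ \prod_{\ell<i\le J}\beta_i
\]
is not zero. Put $t_i=\beta_i/\alpha_i$ for $i<\ell$ and $t_i=\alpha_i/\beta_i$ for $i>\ell$. Then
\begin{equation}\label{eq:ti}
|t_i|\le2\eta\quad\mbox{for $i\neq\ell$}\,,\qquad|t_i|\le R^{-2}\quad\mbox{for $|i-\ell|\ge4$}\,.
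\end{equation}
The first bound follows from~\eqref{eq:switch}. The second follows from~\eqref{eq:sep}, applied to $\alpha_i\beta_\ell$ and to $\alpha_{\ell-1}\beta_i$, because $|\beta_\ell|>\eta$ and $|\alpha_{\ell-1}|\ge1/2$. We have
\[
\frac{\omega_j}{\varpi}=\beta_\ell\prod_{j\le i<\ell}t_i\quad\mbox{if $j\le\ell$}\,,\qquad
\frac{\omega_j}{\varpi}=\alpha_\ell\prod_{\ell<i<j}t_i\quad\mbox{if $j>\ell$}\,.
\]
The terms with $j=\ell$ and $j=\ell+1$ have sum $\beta_\ell+\alpha_\ell=1$. Therefore
\begin{equation}\label{eq:Omega}
\left|\frac{\Omega_J}{\varpi}-1\right|\le2M_0\sum_{i\ge1}(2\eta)^i\le8M_0\eta=\frac12\,.
\end{equation}
The quotient $\omega_j'/\varpi$ equals $1/\alpha_{\ell-1}$ if $j=\ell$ and $1/\beta_{\ell+1}$ if $j=\ell+1$. In the other cases it equals
\[
\frac{\beta_\ell}{\alpha_{j-1}\alpha_j}\prod_{j<i<\ell}t_i\quad\mbox{if $j<\ell$}\,,\qquad
\frac{\alpha_\ell}{\beta_{j-1}\beta_j}\prod_{\ell<i<j-1}t_i\quad\mbox{if $j>\ell+1$}\,.
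\]
So $|\omega_j'/\varpi|\le cR^{-2|j-\ell|}$ by~\eqref{eq:ti}, with $c$ independent of $s$, $j$ and $J$.

The expressions found for $\omega_j/\varpi$ and $\omega_j'/\varpi$ do not depend on $J$, and $\Omega_J/\varpi$ is a partial sum of an absolutely convergent series. By~\eqref{eq:Omega}, the limit
\[
\psi_j(s)=\lim_{J\to\infty}\frac{\omega_j'(s)}{\Omega_J(s)}
\]
exists and satisfies~\eqref{eq:partition}. Since $\ell$ is locally bounded, near each point the quotients $\omega_j'/\Omega_J$ are holomorphic and uniformly bounded for large $J$. Hence $\psi_j$ is holomorphic.

\paragraph{Step 3: the generator of the ideal.}
On $\Pi_\sigma$ define
\[
h=\sum_{j\in\Z}j\phi_j\,,\qquad g=R^{-h}\,.
\]
By~\eqref{eq:partition}, $h$ is holomorphic and $h-\ell=\sum_j(j-\ell)\phi_j$ is bounded. Thus
\begin{equation}\label{eq:g}
|\im h|\le c\,,\qquad|g|\asymp R^{-\ell}\,.
\end{equation}
If $T<+\infty$ then $g$ is bounded, because $\ell\ge1$. We put $k=[g]$ and
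\[
f_\nu=\frac1g\sum_j\psi_j\beta_jz_{j-1,\nu}\,,\qquad x_\nu=g\sum_j\psi_j\alpha_{j-1}q_{j\nu}\,.
\]
In both series the $j$-th term, including the factor $g^{\pm1}$, is bounded by $cR^{-|j-\ell(s)|}$. So the series converge boundedly and pointwise, and $f_\nu,x_\nu\in H^\infty(\Pi_\sigma)$. We have $[z_{j\nu}]=[\alpha_j]k_\nu$ and $\sum_\nu[q_{j\nu}]k_\nu=[\beta_j]$. Therefore
\begin{equation}\label{eq:generate}
k[f_\nu]=\sum_j[\phi_j]k_\nu=k_\nu\,,\qquad\sum_\nu[x_\nu]k_\nu=\sum_j[g\phi_j]=k\,.
\end{equation}
These series converge strongly if $T<+\infty$, and pointwise off the poles if $T=\infty$. We put $F_\nu=[f_\nu]$.

\paragraph{Step 4: passivity.}
Put $v(s)=R^{-h(s+\sigma)/n}$ for $s\in\Pi_0$. By~\eqref{eq:g}, $\re v>0$ when $n$ is large. If $T=\infty$ then $k=v^n$. If $T<+\infty$ then $v$ is bounded, and $[v]$ is passive by Plancherel's theorem. In this case we use $|h'(s)|\le c/(\re s-\sigma)$, which holds because $\im h$ is a bounded harmonic function. It shows that $h(s+\sigma)-h(s)$ is bounded on $\Pi_{2\sigma}$. Hence $g/v^n$ and its reciprocal are bounded there, and $\Gamma=[g/v^n]$ is invertible. This proves statement~2.

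Finally, \eqref{eq:generate} gives $k\left(1-\sum_\nu[x_\nu]F_\nu\right)=0$, and the factor $k$ can be cancelled. This is clear if $T=\infty$. If $T<+\infty$ and $[v]X=0$, then $[v/(v+\lambda)]X=0$ for every $\lambda>0$. As $\lambda\to0$ these symbols converge boundedly to $1$, so $X=0$. Hence $\sum_\nu[x_\nu]F_\nu=1$, and statement~1 follows.
\end{proof}

\subsection{The construction of an invertible entry}

We say that a matrix or a vector is \emph{unimodular} if its entries generate the unit ideal. We need two facts on the quotient rings $\cR=H^\infty/\mathcal{I}$.

\begin{description}
\item[(a)] \emph{If $(a_1,\dots,a_k)$ is unimodular over $\cR$, then $a_1+\sum_{i\ge2}t_ia_i$ is invertible for suitable $t_i\in\cR$.}

Treil's theorem~\cite{Tre} states that if $(a,b)$ is unimodular over $H^\infty$, then $a+tb$ is invertible for some $t\in H^\infty$. Lift the $a_i$ to $H^\infty$ and write $a_1x+b=1$, with $b$ in the ideal generated by $a_2,\dots,a_k$ and $\mathcal{I}$. Then apply the theorem to $(a_1,b)$.

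\item[(b)] \emph{If $\mathcal{I}$ is closed and proper, every projective $\cR$-module of rank one is free.}

By Forster's theorem~\cite{For}, such modules over a commutative unital Banach algebra are classified by the \v Cech group $H^2(\mathfrak{Z},\Z)$ of its maximal ideal space $\mathfrak{Z}$. Here $\mathfrak{Z}$ is a closed subset of the maximal ideal space $\mathfrak{M}$ of $H^\infty$. Su\'arez~\cite{Sua} proved that $\mathfrak{M}$ has covering dimension $2$ and that $H^2(\mathfrak{M},\Z)=0$. So the outer groups vanish in the exact sequence $H^2(\mathfrak{M},\Z)\to H^2(\mathfrak{Z},\Z)\to H^3(\mathfrak{M},\mathfrak{Z};\Z)$.
\end{description}

\begin{Lemma}\label{le:pivot}
Let $0<T\le\infty$. Every unimodular matrix $F$ over $\cA_T$ is equivalent to a matrix $\diag(1,F')$.
\end{Lemma}
\begin{proof}
We call \emph{values} of $F$ the elements $yFx$, where $y$ is a row and $x$ is a column. We prove that $1$ is a value of every unimodular matrix over every ring $\cR=H^\infty/\mathcal{I}$.

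\emph{Let $F$ be $2\times2$.} Lift it to $H^\infty$ and let $\mathcal{J}$ be the ideal generated by $\mathcal{I}$ and $\det F$. If $\mathcal{J}=H^\infty$ then $F$ is invertible over $\cR$ and the claim is clear. Otherwise the closure $\overline{\mathcal{J}}$ is a proper ideal. Over $H^\infty/\overline{\mathcal{J}}$ choose a matrix $X$ with $\tr(FX)=1$. Since $\det(FX)=0$, the Cayley--Hamilton theorem shows that $FX$ is an idempotent of rank one. By~(b), $FX=\xi\zeta$ for a column $\xi$ and a row $\zeta$ with $\zeta\xi=1$. Hence $\zeta F(X\xi)=1$.

We have found $y$ and $x$ over $H^\infty$ with $yFx-1\in\overline{\mathcal{J}}$. Elements close to $1$ are invertible, so $yFx$ and $\mathcal{J}$ generate $H^\infty$. Thus $(yFx,\det F)$ is unimodular over $\cR$, and so is $(x_1,x_2,\det F)$. By~(a), we can add a multiple of $\det F$ to $x_1$ so that $x$ becomes unimodular. The pair $(yFx,\det F)$ remains unimodular. The ideal generated by the entries of $Fx$ contains $yFx$. It also contains the entries of $\adj(F)Fx=(\det F)x$, and hence $\det F$. So $Fx$ is unimodular and $1$ is a value.

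\emph{Let $F$ have any size.} The entries are values. Let $u_i=y_iFx_i$, $1\le i\le k$, be a unimodular family of values with $k$ minimal. Suppose that $k\ge2$. The matrix $(y_iFx_j)_{i,j\le2}$ is unimodular over $\cR/(u_3,\dots,u_k)$, and its values are values of $F$. By the previous case, some value $u$ equals $1$ in this quotient. Then $(u,u_3,\dots,u_k)$ is a shorter unimodular family. So $k=1$, and $1$ is a value.

Finally let $yFx=1$ over $\cA_T$. The vectors $x$ and $y$ are unimodular, so by~(a) elementary operations transform them into the first coordinate vectors. Hence $F$ is equivalent to a matrix whose first entry is $1$. We use this entry to clear the first row and column.
\end{proof}

\subsection{The proofs of Theorems~\ref{th:finite} and~\ref{th:uniform}}

\begin{Lemma}\label{le:smith}
Let $0<T\le\infty$. A system $\Lambda\in\cK_T^{p\times m}$ has property {\rm(U)} if and only if it has the form~\eqref{eq:normal}, with $\Gamma_1$, $\Gamma_2$ invertible over $\cA_T$ and $V_j\in\cK_T$ passive.
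\end{Lemma}
\begin{proof}
Sufficiency is Lemma~\ref{le:passive}. Let $\Lambda\ne0$ have property (U). We verify~\eqref{eq:bezout} for its entries.

Given $\eps$, let $Q$ be as in (U), and put $S=I-\Lambda Q$ and $a=\det S$. By~\eqref{eq:T}, the matrices $S$, $\eps^{-1}S\Lambda$ and $\eps Q$ are bounded independently of $\eps$. Hence $\|a\|\le c$, and $a\Lambda=\adj(S)S\Lambda$ has norm at most $c\eps$. The polynomial $1-\det S$ vanishes at $S=I$. So there are fixed polynomials $c_{ij}$ in the entries of $S$ such that
\[
1-a=\sum_{i,j}c_{ij}(S)(I-S)_{ij}=\sum_{i,l}\Big(\sum_jc_{ij}(S)Q_{lj}\Big)\Lambda_{il}\,.
\]
The coefficients of the $\Lambda_{il}$ have norm at most $c/\eps$, as required.

Theorem~\ref{th:ideal} gives $\Lambda=kF$ with $F$ unimodular. By Lemma~\ref{le:pivot}, $\Lambda$ is equivalent to $\diag(k,\Lambda')$, and $\Lambda'$ has property (U) by Lemma~\ref{le:perm}. We repeat the argument until the remaining block is zero or empty. Then we choose an exponent $n$ which is large enough for all the diagonal entries, and we absorb their invertible factors in $\Gamma_1$.
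\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Statements 1 and 2 are equivalent by Theorem~\ref{th:value}. Statements 1 and 3 are equivalent by Theorem~\ref{th:invariant} and~\eqref{eq:Qratio}. Statements 3 and 4 are equivalent by Lemma~\ref{le:smith}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
By Lemma~\ref{le:smith}, it is sufficient to show that $\rho$ is bounded if and only if $G$ extends meromorphically to $\Pi_0$ and has property (U) for $T=\infty$. If $G$ has this property, then $\cT_\eps([G],[Q])=[\cT_\eps(G,Q)]$ has norm at most $M$ on every horizon, and~\eqref{eq:Qratio} applies.

Conversely, let $\rho$ be bounded and fix $\eps$. For each $T$, Theorem~\ref{th:invariant} gives a matrix~\eqref{eq:T} over $\cA_T$. Let $\Phi_T$ be a symbol of it in $H^\infty$, with entries bounded by a number $M$ independent of $T$ and $\eps$. Let $-\eps Q_T$ be the upper right block of $\Phi_T$. The functions $\Phi_T$ and $\cT_\eps(G,Q_T)$ are symbols of the same operator on $(0,T)$, and they are bounded on $\Pi_{\sigma_0}$ uniformly in $T$. By~\eqref{eq:symbols}, their difference tends to zero pointwise as $T\to+\infty$. Montel's theorem now gives a matrix $Q$ over $H^\infty$ such that the entries of $\cT_\eps(G,Q)$ extend to holomorphic functions on $\Pi_0$ bounded by $M$.

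The entries of $Q$ are bounded by $M/\eps$. So for large $\eps$ the matrix $S=I-GQ$ is invertible on $\Pi_{\sigma_0}$. Then $G=S^{-1}(SG)$ gives the meromorphic extension, and property (U) follows by analytic continuation.
\end{proof}

\section{Consequences for the memory kernel}\label{sec:kernels}

We first record a necessary condition which is easy to test.

\begin{Lemma}\label{le:test}
Let $T<+\infty$ and let $\Lambda\ne0$ be competitive on $[0,T]$. Let $G$ be any symbol of $\Lambda$. There are $n$ and $v\in H^\infty$ with $\re v>0$ such that, in each sector $|\arg s|\le\vartheta<\pi/2$ and for large $|s|$,
\[
\|G(s)\|\asymp|v(s)|^n\ge c|s|^{-n}\,.
\]
\end{Lemma}
\begin{proof}
As in the proof of Lemma~\ref{le:smith}, Theorem~\ref{th:ideal} shows that the entries of $\Lambda$ generate the same ideal as some $[v]^n$. By~\eqref{eq:symbols}, on a right half plane we have
\[
\|G\|\le c|v|^n+ce^{-T\re s}\,,\qquad|v|^n\le c\|G\|+ce^{-T\re s}\,.
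\]
Harnack's inequality gives $\re v(s)\ge c/|s|$ for $|s|\ge1$ in the sector. So the exponential terms can be absorbed.
\end{proof}

\begin{Corollary}
If $N$ is real analytic on $[0,T]$, then~\eqref{eq:system} is competitive on $[0,T]$ for all $A$, $B$, $C$. If $N\in C^\infty([0,T])$ and $m=p=1$, then~\eqref{eq:system} is competitive on $[0,T]$ if and only if either $K=0$ on $[0,T]$ or $K^{(j)}(0)\ne0$ for some $j\ge0$.
\end{Corollary}
\begin{proof}
The kernel $K$ is smooth, or analytic, together with $N$. Suppose that its Taylor series at $0$ is not zero, and let $K^{(j)}(0)$ be the first nonzero derivative. Then
\[
\Lambda=[1/s]^{j+1}\left(K^{(j)}(0)+K^{(j+1)}*{}\right)\,.
\]
One entry of the second factor is a Volterra operator of the second kind. It is invertible, and its resolvent kernel is again smooth, or analytic. Elimination shows that $\Lambda$ is equivalent to $\diag([1/s]^{j+1},\Lambda')$, where the kernel of $\Lambda'$ has the same regularity. We continue until the remaining block is empty or its kernel has zero Taylor series at $0$.

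The integrator $[1/s]$ is passive. So $\Lambda$ is competitive if the remaining block is zero or empty, which is always the case for analytic kernels. Otherwise, the symbol $\int_0^Te^{-st}K_1(t)\dd t$ of that block, with kernel $K_1$, decays faster than every power as $s\to+\infty$. Then $\Lambda$ is not competitive, by Lemmas~\ref{le:test} and~\ref{le:perm}.
\end{proof}

\paragraph{Collocated systems.}
Let $C=B^*$ and $A+A^*\le0$, and let $\re\int_0^T\langle N*w,w\rangle\dd t\le0$ for every $w$. The energy identity shows that $\Lambda$ is accretive. The proof of Lemma~\ref{le:passive} applies to this matrix operator with $n=1$. It shows that the feedback
\[
u(t)=\eps^{-1}\left(y(t)-Cw(t)\right)\,,
\]
which is Lavrentiev's method and does not use the kernel, has ratio at most $2$.

The constant $2$ is sharp. For $w'=u$ and $C=1$ we have $F_\tau(u)=\eps\tanh((T-\tau)/\eps)|w(\tau)|^2$, while the least cost of reaching $w(\tau)$ is $\eps\coth(\tau/\eps)|w(\tau)|^2$. Theorem~\ref{th:value} gives $\rho(\eps,T)=1+\tanh^2(T/(2\eps))$.

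\paragraph{Control through the memory.}
Let $k$ be a continuous scalar kernel, and consider
\begin{equation}\label{eq:model}
w_1'=u\,,\qquad w_2'(t)=\int_0^tk(t-s)w_1(s)\dd s\,,\qquad Cw=w_2\,.
\end{equation}
In the following examples its transfer function is $G(s)=\hat k(s)/s^2$.

\begin{enumerate}
\item Let $k\ne0$ be nonnegative and nonincreasing on $[0,+\infty)$. On $\Pi_0$, the function $\hat k$ is positive for real $s$, and for nonreal $s$ its imaginary part has the sign of $-\im s$. So $G$ has a continuous argument in $(-2\pi,2\pi)$, and $G=v^4$ with $\re v>0$. Hence $\rho(\eps,T)\le2\cdot16^3$ for all such kernels and all $\eps$ and $T$.

\item Let $k(t)=e^{-1/t}$. By the corollary, \eqref{eq:model} is not competitive on any horizon.

\item Let $k(t)=t\,(1+\theta\cos(\omega\log t))$, where $0<\theta<1$ and $\omega>0$. This kernel is Lipschitz and comparable to $t$. \emph{For every $T$, the system is competitive on $[0,T]$ if and only if}
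\begin{equation}\label{eq:threshold}
\theta^2(1+\omega^2)\,\frac{\pi\omega}2\coth\frac{\pi\omega}2\le1\,.
\end{equation}
To see this, let $\lambda e^{i\varphi}$ be the value of Euler's Gamma function at $2+i\omega$, so that $\lambda^2=(1+\omega^2)\pi\omega/\sinh(\pi\omega)$. Then
\[
G(s)=s^{-4}\left(1+\theta\lambda\cos(\omega\log s-\varphi)\right)\,,
\]
and~\eqref{eq:threshold} means $\theta\lambda\cosh(\pi\omega/2)\le1$. If it holds, the bracket has positive real part on $\Pi_0$, and $G=v^5$ with $\re v>0$. If it fails, the equation $\cos z=-1/(\theta\lambda)$ has a solution with $|\im z|<\pi\omega/2$. Then $G$ has zeros $s_j$ which tend to infinity along a ray inside $\Pi_0$, and Lemma~\ref{le:test} applies.
\end{enumerate}

\begin{Remark}
For several inputs and outputs the determinant does not decide the question. Let $G$ be as in example~3, with~\eqref{eq:threshold} false. Adding chains of integrators we obtain a system~\eqref{eq:system} with transfer function
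\[
G_1(s)=\begin{bmatrix}G(s)&s^{-5}\\ s^{-5}&0\end{bmatrix}\,,\qquad\det G_1(s)=-s^{-10}\,.
\]
We have $\|G_1(s_j)\|=|s_j|^{-5}$, while $\|G_1(|s_j|)\|\ge c|s_j|^{-4}$ because $\theta\lambda<1$. If $\re v>0$ then $\log v$ has bounded imaginary part, and so $|v(s_j)|\asymp|v(|s_j|)|$. By Lemma~\ref{le:test}, this system is not competitive on any horizon.
\end{Remark}

\section{An application to Hardy spaces with matrix weights}\label{sec:Hardy}

By a \emph{log-integrable weight} we mean a measurable positive definite $p\times p$ matrix $\Sigma$ on the imaginary axis such that
\[
\int_\R\frac{\log^+\|\Sigma(i\omega)\|+\log^+\|\Sigma(i\omega)^{-1}\|}{1+\omega^2}\dd\omega<+\infty\,.
\]
Then $\Sigma=F^*F$, where $F$ is \emph{outer}, that is, $F$ and $F^{-1}$ have entries in the Smirnov class (see~\cite{RR}). We put $\|f\|_\Sigma=\|Ff\|_{L^2}$ and $H^2(\Sigma)=F^{-1}H^2$. The couple $(H^2(\Sigma_0),H^2(\Sigma_1))$ is \emph{$K$-closed} if there is $\gamma\ge1$ with the following property. For every $\eps>0$ and every $f\in H^2(\Sigma_0)+H^2(\Sigma_1)$, the infimum of
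\[
\|f_0\|_{\Sigma_0}^2+\eps^2\|f_1\|_{\Sigma_1}^2\,,\qquad f=f_0+f_1\,,
\]
over $f_i\in H^2(\Sigma_i)$ is at most $\gamma^2$ times the infimum over measurable $f_i$.

\begin{Theorem}\label{th:Hardy}
Let $\Sigma_0$, $\Sigma_1$ be log-integrable $p\times p$ weights. The couple $(H^2(\Sigma_0),H^2(\Sigma_1))$ is $K$-closed if and only if there are an outer matrix $F$ and positive functions $\lambda_j$ with $\log\lambda_j\in\mathrm{BMO}$ such that, as quadratic forms and with uniform constants,
\begin{equation}\label{eq:weights}
\Sigma_0\asymp F^*F\,,\qquad\Sigma_1\asymp F^*\diag(\lambda_1,\dots,\lambda_p)F\qquad\mbox{a.e.}
\end{equation}
\end{Theorem}
\begin{proof}
Write $\Sigma_i=F_i^*F_i$ with $F_i$ outer, and put $G=F_0F_1^{-1}$.

\emph{We prove that $K$-closedness is equivalent to property {\rm(U)} for $G$, with $T=\infty$.} Represent the pair $(f_0,f_1)$ by $x=(-\eps F_1f_1,F_0f_0)\in L^2(i\R;\C^{2p})$. The pairs with sum zero form the closed subspace $\cM=\{x:\ x_2=\eps^{-1}Gx_1\}$. So $K$-closedness means that, for every $\eps$,
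\begin{equation}\label{eq:Kclosed}
\dist(x,\cM\cap H^2)\le\gamma\dist(x,\cM)\,,\qquad x\in H^2\,.
\end{equation}
If $G$ has property (U), then $\cT_\eps(G,Q)$ vanishes on $\cM$ and $I-\cT_\eps(G,Q)$ maps $H^2$ into $\cM\cap H^2$. This gives~\eqref{eq:Kclosed}.

Conversely, assume~\eqref{eq:Kclosed}. By the Beurling--Lax theorem, $\cM\cap H^2=\Theta H^2$ with $\Theta$ inner. The matrix $G$ is the quotient of a matrix over $H^\infty$ by a scalar function in $H^\infty$. So the image of $\Theta(i\omega)$ is the whole graph of $\eps^{-1}G(i\omega)$ for almost every $\omega$, and $\cM=\Theta L^2$. By Lemma~\ref{le:angle},
\[
\dist(z,H^2)\le\gamma\dist(\Theta z,H^2)\,,\qquad z\in L^2\,.
\]
The Toeplitz corona theorem~\cite{SzNF76} states that this inequality holds exactly when $\Theta$ has a left inverse $X$ over $H^\infty$ with $\|X\|_\infty\le\gamma$. Then $e=\Theta X$ satisfies~\eqref{eq:proj}. So $I-e$ has the form~\eqref{eq:T}, and its norm is at most $1+\gamma$. This is property (U).

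\emph{We prove that property {\rm(U)} is equivalent to~\eqref{eq:weights}.} By the Fefferman--Stein decomposition~\cite[Ch.~VI]{Gar}, a real function is in BMO exactly when it is the sum of a bounded function and of the conjugate of a bounded function. Thus $\log\lambda\in\mathrm{BMO}$ exactly when $\lambda\asymp|v|^{-2n}$ for some $n$ and some nonzero holomorphic $v$ with $\re v\ge0$. Such a function $v$ is outer, and $n$ can be increased by taking a root of $v$.

If $G$ has property (U), Lemma~\ref{le:smith} gives $G=\Gamma_1\diag(v_j^n)\Gamma_2$. No $v_j$ is zero, since $\det G\ne0$. With $F=\Gamma_1^{-1}F_0$ we have
\[
F_0=\Gamma_1F\,,\qquad F_1=\Gamma_2^{-1}\diag(v_j^{-n})F\,,
\]
which gives~\eqref{eq:weights}. Conversely, let~\eqref{eq:weights} hold. Passing to equivalent weights does not affect $K$-closedness, so we can take $F_0=F$ and $F_1=\diag(v_j^{-n})F$. Then $G=\diag(v_j^n)$, and Lemma~\ref{le:passive} applies.
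\end{proof}

\section{Conclusion}

For linear time invariant systems with finitely many inputs and outputs, we have determined when the knowledge of the future of the reference signal improves the quadratic tracking cost by at most a fixed factor, for all weights of the control. This happens exactly when the system is equivalent to a diagonal matrix of powers of passive systems. Equivalently, the optimal cost to go is dominated by the cost already paid, uniformly in the weight. On a finite horizon the equivalence is taken in the convolution algebra of that interval, so the criterion involves only the part of the memory which acts before the final time. The factors of the normal form may be complex, and the proof of necessity uses determinants. We have not treated infinitely many inputs or outputs.

\end{document}
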